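# How Many Sampled Transactions Does Interactive Association Rule Mining Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakaravarthy, Pandit and Sabharwal showed that $O((\Delta+\log\frac1\theta)/(\epsilon^2\theta))$ sampled transactions suffice for $\epsilon$-close mining of frequent itemsets and association rules. Here $\theta$ is the support threshold and $\Delta$ is the maximum transaction size. Their solution may be exponentially large. We ask how far the sample can be reduced if a user only inspects the solution through $Q$ adaptively chosen yes/no queries. All answers must be correct with probability $9/10$, for every database and every user, including users who know the database.

For $\theta\le1/2$, $Q\ge\Delta^3$ and $\Delta^{-1/3}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, we prove that every algorithm needs
$$\Omega\left(\frac{\min\{\Delta,\ \sqrt\Delta\,\log Q\}}{\epsilon^2\theta}\right)$$
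transactions. Thus $2^{\sqrt\Delta}$ queries already force the full $\Delta/(\epsilon^2\theta)$ term. If in addition $\Delta\ge(\epsilon\theta)^{-7}$, an exponential-time algorithm matches the lower bound within a factor $O(\log^3\frac1{\epsilon\theta})$.

**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms]

**General Terms:** Algorithms, Theory

**Keywords:** frequent itemsets, association rules, sampling, adaptive queries, lower bounds

## 1. INTRODUCTION

Association rule mining [1] looks for sets of items that often occur together in a database of transactions. When the database is massive, one would like to draw a sample once and never return to the data. Chakaravarthy, Pandit and Sabharwal [4] formalized this goal as *$\epsilon$-close mining*. Every itemset of frequency at least $\theta$ must be reported, and none of frequency below $(1-\epsilon)\theta$. Their sample size is linear in the maximum transaction size $\Delta$.

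The factor $\Delta$ pays for being right about up to $2^\Delta/\theta$ frequent itemsets at once. When transactions are long, nobody reads so many answers. A person or a search procedure examines some itemsets and then decides which to examine next. If the $Q$ examined itemsets were fixed in advance, $\Delta$ could be replaced by $\log Q$. We ask how much of this saving survives when queries depend on earlier answers.

In the range stated in the abstract, $\Delta$ can be replaced by $\min\{\Delta,\sqrt\Delta\log Q\}$, up to logarithms of $1/(\epsilon\theta)$, and by nothing smaller. Our main contribution is the lower bound.

The standard attack on a reused sample prescribes the value of a query separately on each row of the population. It hides these values behind secret keys, and it switches off rows that appear to be in the sample. Itemsets cannot shatter more than $\Delta+1$ rows, whereas we must handle on the order of $\Delta/\epsilon^2$. Our construction therefore lets one item address $\Theta(1/\epsilon^2)$ rows together. The hidden quantities are angles of rotation applied to Gaussian keys. Rotation invariance makes the hiding exact, and it still allows each row to be traced and switched off individually.

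### 1.1 Prior Work

Toivonen [20] analyzed sampling for a fixed itemset. The $\epsilon$-close problems and the bound in terms of $\Delta$ are from [4]. Riondato and Upfal [17] gave bounds in terms of VC-dimension. Liberty et al. [14] proved lower bounds on the number of bits in itemset sketches. These works treat fixed queries or all queries at once.

For arbitrary statistical queries, adaptivity was first studied by Dwork et al. [8] and Hardt and Ullman [12]. With additive error $\alpha$ on a universe of size $2^d$, Bassily et al. [2] use $\tilde O(\sqrt d\log Q/\alpha^3)$ samples. Steinke and Ullman [18] showed that $\sqrt d$ is necessary.

The closest result to ours is the lower bound
$$\Omega\left(\frac{\sqrt d\,\log Q}{\alpha^2\log(1/\alpha)}\right)$$
of Lyu and Talwar [15, Theorem 2], for unrestricted statistical queries. They also prove a stronger bound for algorithms required to be accurate on their own sample, a requirement we do not impose. Our bound uses only itemsets and yes/no answers. Taking $\theta=1/2$ and $\epsilon=4\alpha$, it also removes the factor $\log(1/\alpha)$ above when $d^{-1/3}\le\alpha\le\epsilon_0/4$ and $d^3\le Q\le2^{\sqrt d}$.

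Our lower bound borrows several ideas:

- Scoring and retiring rows comes from fingerprinting codes [19, 18].
- The analysis of scores by integration by parts follows [9, 15].
- The factor $\log Q$ comes from combining fingerprinting with reconstruction [7], as in [3, 15].
- Selecting rows through omitted items appears in [17, 14].

Our algorithm builds on private multiplicative weights [11], holdout reuse [8], and per-record privacy accounting [13, 5]. It reweights the sample in the manner of the dense model theorem [16]. Lyu recently showed that $\tilde O(\sqrt k/\alpha+\alpha^{-4})$ samples answer $k$ adaptive statistical queries, as reported in [6]; see also [10]. Lemma 5.1 is a per-record version of that rate, and we claim no priority for the rate itself. Section 5 adds what is needed to obtain a leading term nearly linear in $1/\theta$.

## 2. ASSOCIATION RULE MINING

A database is a finite list of *transactions*, each a set of at most $\Delta$ items. The *frequency* $f_W$ of an itemset $W$ is the fraction of transactions containing $W$. For an item $I\notin W$, the rule $W\Rightarrow I$ has *support* $f_{W\cup I}$ and *confidence* $f_{W\cup I}/f_W$. We are given a support threshold $\theta$, a confidence threshold $\gamma\in(0,1]$ and a closeness parameter $\epsilon$.

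## 3. PROBLEM FORMULATION

An algorithm receives $S$ transactions drawn uniformly with replacement. A *user* then asks at most $Q$ queries, one at a time. Correct answers are defined as in [4].

- For an itemset $W$, the answer must be yes if $f_W\ge\theta$, and no if $f_W<(1-\epsilon)\theta$.
- For a rule, the answer must be yes if its support is at least $\theta$ and its confidence is at least $\gamma$. It must be no if its support is below $(1-\epsilon)\theta$ or its confidence is below $(1-\epsilon)\gamma$.

The algorithm solves *interactive $\epsilon$-close mining* if, for every database and every user, all its answers are correct with probability at least $9/10$. It may be randomized, keep state and use unlimited time.

**Remark.** As is standard for adaptive queries [2, 18], the user's strategy may be randomized and may depend on the database. The user learns about the sample only through the answers.

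### 3.1 Interactive Mining: a Simple Bound

Theorem 3.2 of [4] computes $\epsilon$-close solutions for itemsets and rules simultaneously. For $\epsilon\le1/2$ and success probability $9/10$, it uses
$$S=O\left(\frac{\Delta+\log(1/\theta)}{\epsilon^2\theta}\right).\tag{1}$$
Looking up queries in these solutions solves the interactive problem for every $Q$.

### 3.2 Main Question

How far can (1) be improved for a given $Q$? Section 4 proves the following limit.

**THEOREM 3.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\theta\le1/2$, $\Delta^{-1/3}\le\epsilon\le\epsilon_0$ and $Q\ge\Delta^3$. Every algorithm for interactive $\epsilon$-close mining has*
$$S\ge c\,\frac{\min\{\Delta,\ \sqrt\Delta\log Q\}}{\epsilon^2\theta}.$$
*This holds even with at most $\Delta$ items in total. It holds for itemset queries alone, and for rule queries alone with any $\gamma$.*

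Section 5 proves the following upper bound.

**THEOREM 3.2.** *Let $0<\epsilon,\theta\le1/2$ and $\lambda=\log\frac1{\epsilon\theta}$. Interactive $\epsilon$-close mining can be solved with*
$$S=O\left(\left[\frac{\sqrt\Delta\,\lambda^3}{\epsilon^2\theta}+\frac{\lambda^4}{(\epsilon\theta)^4}\right]\log\frac{Q\Delta}{\epsilon\theta}\right).$$

If $\Delta\ge(\epsilon\theta)^{-7}$ and $Q\ge\Delta^3$, this is $O(\lambda^3\sqrt\Delta\log Q/(\epsilon^2\theta))$. The better of this bound and (1) then matches Theorem 3.1 within $O(\lambda^3)$.

## 4. HARD DATABASES AND ANALYSIS

Taking $\epsilon_0$ small ensures that $\Delta$ is large. Set
$$V=\lfloor\sqrt\Delta/2\rfloor,\qquad s=\min\{V,\lfloor\tfrac13\log_2Q\rfloor\},\qquad B=\lceil1/\epsilon\rceil.$$
Let $D$ be the largest power of two with $D\le10^{-8}/\epsilon^2$, and put $n=sVD$. Let $H$ be a $D\times D$ orthogonal matrix with entries $\pm1/\sqrt D$, that is, a normalized Hadamard matrix.

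It suffices to prove $S\theta>\delta^2n$ for a small absolute constant $\delta$. We suppose that a correct algorithm has
$$S\theta\le\delta^2n\tag{2}$$
and construct a random database and user that lead to a contradiction.

### 4.1 The Database

There are $n$ *core rows* $i=(\ell,v,u)\in[s]\times[V]\times[D]$. We call $(\ell,v)$ the *cell* of the row and $u$ its *position*. Row $i$ has *keys* $G_{it}$ for $t\in[V^2]$. All keys are independent standard normal variables.

The items are $\mathsf c_{\ell v}$ for each cell, $\mathsf p_u$ for each position, $\mathsf k_t$ for $t\in[V^2]$, $\mathsf b_y$ for $y\in[B]$, and one further item $I^*$. Their number is at most $2V^2+D+B+1\le\Delta$.

Fix a rational $\omega\in[\theta/2,2\theta/3]$. The database contains three kinds of transactions, repeated to give the stated proportions.

- Core row $i=(\ell,v,u)$ has proportion $\omega/n$. It contains all items except $\mathsf c_{\ell v}$, $\mathsf p_u$, and those $\mathsf k_t$ with $G_{it}<0$.
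- *Ballast row* $y\in[B]$ has proportion $2\omega/B$. It contains all items except $\mathsf b_y$.
- The remaining proportion $1-3\omega$ consists of copies of $\{I^*\}$.

Every transaction contains $I^*$. So the rule $W\Rightarrow I^*$ has the same correct answers as the itemset $W$, and it is enough to describe itemset queries that avoid $I^*$.

Let $\Sigma$ be the set of sampled core rows. It is independent of the keys, and (2) gives $\mathbb E|\Sigma|\le\delta^2n$.

The ballast lets us turn yes/no answers into numerical estimates.

**LEMMA 4.1.** *Given $t$ and signs $x_{\ell v},w_u\in\{\pm1\}$, correct answers to $4(B+1)$ itemset queries determine*
$$\frac1n\sum_{i=(\ell,v,u)}x_{\ell v}\,w_u\operatorname{sgn}G_{it}$$
*within $16\epsilon$. The queries and the estimate depend only on $t,x,w$ and the answers.*

PROOF. Let $C$ be a set of cells and $P$ a set of positions. Let $g$ be the fraction of core rows that lie in $C\times P$ and contain $\mathsf k_t$. For $y=0,\dots,B$, query
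$$\{\mathsf k_t\}\cup\{\mathsf c_{\ell v}:(\ell,v)\notin C\}\cup\{\mathsf p_u:u\notin P\}\cup\{\mathsf b_{y'}:y'>y\}.$$
This itemset has frequency $f_y=\omega(g+2y/B)$, so $f_0<\theta\le f_B$.

Let $y^*$ be the least $y$ answered yes, or $B$ if there is none. Correctness gives $(1-\epsilon)\theta\le f_{y^*}\le\theta+2\omega/B$. Hence $\theta/\omega-2y^*/B$ is within $2\epsilon$ of $g$.

Apply this to the four rectangles $C\times P$ on which both $x$ and $w$ are constant, and use $\operatorname{sgn}G=2\cdot\mathbf 1[G\ge0]-1$. □

### 4.2 The User

The user knows the keys and works in $V^2$ rounds. Each core row $i$ starts *active*, with score $Z_i=0$. Round $t$ uses the keys $G_i=G_{it}$, and we usually omit $t$ from the notation. The index $j$ ranges over $[D]$.

**Step 1.** Draw independent uniform angles $\phi_{\ell j}\in[0,2\pi)$ and independent standard normal variables $\eta_i$ and $Y_{\ell vj}$. Put
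$$\xi_i=\frac{G_i-\eta_i}{\sqrt2},\qquad U_i=\begin{cases}(G_i+\eta_i)/\sqrt2&\text{if $i$ is active,}\\ \eta_i&\text{otherwise.}\end{cases}$$

**Step 2.** Let $X_{\ell vj}=\sum_uH_{ju}U_{\ell vu}$. Let $M_{\ell vj}\in\mathbb R^2$ be the point $(X_{\ell vj},Y_{\ell vj})$ rotated counterclockwise by $\phi_{\ell j}$. Let $x_{\ell vj}$ be the sign of its first coordinate.

**Step 3.** Define
$$K_{\ell vj}=\sum_uH_{ju}\operatorname{sgn}G_{\ell vu},\qquad F_{\ell j}=\frac{\pi}{\sqrt2\,V}\sum_vx_{\ell vj}K_{\ell vj}.$$
For each $j$ and each $z\in\{\pm1\}^s$, apply Lemma 4.1 with cell signs $z_\ell x_{\ell vj}$ and position signs $\sqrt DH_{ju}$. Multiply the result by $\pi\sqrt{D/2}$. If the answers are correct, this estimates $\frac1s\sum_\ell z_\ell F_{\ell j}$ within $36\epsilon\sqrt D$.

For each $j$, choose by a fixed rule a vector $(\hat F_{\ell j})_\ell$ whose signed averages have the least maximum deviation from these $2^s$ estimates. Put $a_{\ell j}=\operatorname{clip}(\hat F_{\ell j})$, where clip denotes projection onto $[-1,1]$.

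**Step 4.** For $i=(\ell,v,u)$, put
$$r_i=-\sum_ja_{\ell j}\sin\phi_{\ell j}\;H_{ju}Y_{\ell vj}.$$
Let $\zeta_i=\xi_ir_i$ if $i$ is active, and $\zeta_i=0$ otherwise. Add $\zeta_i$ to $Z_i$. Any row with $Z_i>V/\delta$ is *retired* and is never active again.

The number of queries is $4V^2D(B+1)2^s\le\Delta^2Q^{1/3}\le Q$. The algorithm's guarantee holds for each fixed choice of keys, so all answers are correct with probability at least $9/10$ overall.

When the answers are correct, taking $z_\ell=\operatorname{sgn}(\hat F_{\ell j}-F_{\ell j})$ gives
$$\frac1s\sum_\ell|\hat F_{\ell j}-F_{\ell j}|\le72\epsilon\sqrt D\le\frac1{100}.\tag{3}$$
Whether or not they are correct, the orthogonality of $H$ gives
$$\sum_ur_{\ell vu}^2\le\sum_jY_{\ell vj}^2.\tag{4}$$

Let $\mathcal F_t$ be generated by the labels of the sampled rows, all keys of rows in $\Sigma$, the algorithm's coins, and all keys and random draws of rounds before $t$. It determines the history before round $t$, including which rows are active. We use two facts, both conditional on $\mathcal F_t$.

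- **(A)** The keys $G_{it}$ with $i\notin\Sigma$ are still independent standard normal variables.
- **(B)** The numbers $a_{\ell j}$ of round $t$ are functions of $M=(M_{\ell vj})$ alone.

Fact (B) holds because Step 3 uses only the signs $x$ and the answers.

### 4.3 Retaining Unsampled Rows

We first show that few rows are ever retired.

**LEMMA 4.2.** *The expected number of rows retired by the end is at most $2\delta^2n$.*

PROOF. Condition on $\mathcal F_t$, and let $i\notin\Sigma$ be active. By (A), $\xi_i$ is standard normal and independent of $(U,Y,\phi)$. By (B), it is therefore independent of $r_i$. So $\zeta_i$ has conditional mean zero and the same conditional second moment as $r_i$.

The scores of unsampled rows are thus martingales. Summing (4) over cells and rounds shows that the final scores satisfy
$$\mathbb E\sum_{i\notin\Sigma}Z_i^2\le nV^2.$$
A retired row has final score above $V/\delta$. Hence at most $\delta^2n$ unsampled rows are retired in expectation. Adding $\mathbb E|\Sigma|\le\delta^2n$ proves the lemma. □

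Since most rows stay active, correct answers reveal the hidden angles' cosines.

**LEMMA 4.3.** *If $\delta$ and $\epsilon_0$ are small enough absolute constants, then in every round*
$$\frac1{sD}\sum_{\ell,j}\mathbb E[a_{\ell j}\cos\phi_{\ell j}]\ge\frac14.$$

PROOF. Let $\tilde U_i=(G_i+\eta_i)/\sqrt2$ for every row. Define $\tilde M,\tilde x,\tilde F$ from $\tilde U$ as $M,x,F$ were defined from $U$. Write $\overline{\mathbb E}$ for expectation combined with averaging over the indices.

Condition on $\phi$. The first coordinate of $\tilde M_{\ell vj}$ and the key $G_{\ell vu}$ are jointly normal, with unit variances and correlation $H_{ju}\cos\phi_{\ell j}/\sqrt2$. For such a pair with correlation $\rho$, the product of the signs has mean $\frac2\pi\arcsin\rho$. Hence
$$m_{\ell j}:=\mathbb E[\tilde F_{\ell j}\mid\phi]=\sqrt{2D}\,\arcsin\frac{\cos\phi_{\ell j}}{\sqrt{2D}}.$$
This has the sign of $\cos\phi_{\ell j}$ and at least its absolute value. Therefore
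$$\overline{\mathbb E}[\operatorname{clip}(m)\cos\phi]\ge\overline{\mathbb E}\cos^2\phi=\tfrac12.$$
Given $\phi$, the terms $\tilde x_{\ell vj}K_{\ell vj}$ are independent over $v$ and have second moment one. So $\overline{\mathbb E}|\tilde F-m|\le3/\sqrt V$.

Next we compare $F$ with $\tilde F$. The difference $U_i-\tilde U_i$ is the indicator that $i$ is retired, multiplied by a centered normal variable of variance less than one. These two factors may be dependent, but Cauchy–Schwarz and Lemma 4.2 give
$$\overline{\mathbb E}(U-\tilde U)^2\le\sqrt{2\delta^2\cdot3}\le3\delta.$$
By orthogonality, $\overline{\mathbb E}\|M-\tilde M\|^2\le3\delta$ as well.

If $x\ne\tilde x$, then either the first coordinate of $\tilde M$ has absolute value at most $\delta^{1/3}$, or $\|M-\tilde M\|>\delta^{1/3}$. That coordinate is standard normal, so $\overline{\mathbb E}\,\mathbf 1[x\ne\tilde x]\le4\delta^{1/3}$. Since $\mathbb EK_{\ell vj}^2=1$, Cauchy–Schwarz now gives $\overline{\mathbb E}|F-\tilde F|\le9\delta^{1/6}$.

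Finally, (3) and the failure probability give $\overline{\mathbb E}|a-\operatorname{clip}(F)|\le\frac1{100}+\frac2{10}$. As clip is 1-Lipschitz,
$$\overline{\mathbb E}[a\cos\phi]\ge\frac12-\frac{21}{100}-9\delta^{1/6}-\frac3{\sqrt V}\ge\frac14.\qquad\square$$

### 4.4 Tracing Sampled Rows

All the algorithm's information about the angles comes from rows that are both sampled and active. The next identity charges that information to their scores.

**LEMMA 4.4.** *In every round,*
$$\mathbb E\sum_{i\in\Sigma}\zeta_i=\sum_{\ell,j}\mathbb E[a_{\ell j}\cos\phi_{\ell j}].$$

PROOF. Condition on $\mathcal F_t$ throughout. Let $A$ be the set of active rows in $\Sigma$. Their keys are now fixed numbers.

By (A), the variables $U_i$ are independent. They are standard normal for $i\notin A$. For $i\in A$, they are normal with mean $G_i/\sqrt2$ and variance $1/2$. In the latter case, the density relative to the standard normal law is
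$$\Lambda_i(U_i)=\sqrt2\,\exp\left(\frac{U_i^2}2-\Big(U_i-\frac{G_i}{\sqrt2}\Big)^2\right).$$
Its logarithmic derivative is $\sqrt2G_i-U_i=\xi_i$.

For each $\phi$, the map $(U,Y)\mapsto M$ is orthogonal. So, given $\phi$, the density of $M$ relative to the standard Gaussian measure is
$$\Lambda(\phi,M)=\prod_{i\in A}\Lambda_i\big(U_i(\phi,M)\big).$$
With $M$ held fixed, $\partial X_{\ell vj}/\partial\phi_{\ell j}=Y_{\ell vj}$. Hence $\partial U_{\ell vu}/\partial\phi_{\ell j}=H_{ju}Y_{\ell vj}$, and
$$\frac{\partial\ln\Lambda}{\partial\phi_{\ell j}}=\sum_{v,u:\ (\ell,v,u)\in A}\xi_{\ell vu}H_{ju}Y_{\ell vj}.\tag{5}$$

By (B), $a_{\ell j}$ is constant when $M$ is fixed. Integrating by parts in $\phi_{\ell j}$ over the circle, and then integrating over the other variables, gives
$$\mathbb E[a_{\ell j}\cos\phi_{\ell j}]=\mathbb E\left[-a_{\ell j}\sin\phi_{\ell j}\,\frac{\partial\ln\Lambda}{\partial\phi_{\ell j}}\right].$$
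Fubini's theorem applies because $|a_{\ell j}|\le1$ and (5) is integrable. Substitute (5), sum over $\ell$ and $j$, and remove the conditioning. □

### 4.5 Proof of Theorem 3.1

Summing Lemmas 4.3 and 4.4 over the $V^2$ rounds, the final scores satisfy
$$\mathbb E\sum_{i\in\Sigma}Z_i\ge\frac{V^2sD}4=\frac{nV}4.\tag{6}$$

On the other hand, a score stops changing once it exceeds $V/\delta$. By (4), row $i=(\ell,v,u)$ therefore has
$$Z_i\le\frac V\delta+O_i,\qquad O_i=\max_t\ |\xi_{i}^{(t)}|\Big(\sum_j(Y^{(t)}_{\ell vj})^2\Big)^{1/2},$$
where the superscript denotes the round. Each term in the maximum has sixth moment $15D(D+2)(D+4)\le225D^3$. Since $D\le10^{-8}\Delta^{2/3}$,
$$\mathbb EO_i\le(225V^2D^3)^{1/6}\le V.$$
The variable $O_i$ depends only on the keys and the draws of Step 1, so it is independent of $\Sigma$. It follows that
$$\mathbb E\sum_{i\in\Sigma}Z_i\le\delta^2n\left(\frac V\delta+V\right)\le2\delta nV.$$
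For $\delta<1/8$, this contradicts (6). Hence (2) is false, and
$$S>\frac{\delta^2sVD}{\theta}=\Omega\left(\frac{\min\{\Delta,\sqrt\Delta\log Q\}}{\epsilon^2\theta}\right).\qquad\square$$

## 5. A NEARLY MATCHING SAMPLING SCHEME

We now prove Theorem 3.2. We first show how to answer threshold tests when no transaction lies in many positively answered tests. We then reduce mining to such tests. Auxiliary notation from Section 4 is not carried over.

### 5.1 Answering Sparse Tests

Let $\mu$ be a distribution on a finite set $\mathcal X$. For a function $g$, write $\mu(g)$ for its mean. A *test* is a triple $(q,a,\sigma)$ with $q\subseteq\mathcal X$, $a\in\mathbb R$ and $\sigma=\pm1$. An answer $b=\pm1$ is *$\beta$-correct* if $b\sigma(\mu(q)-a)\ge-\beta$.

A strategy for submitting tests is *$K$-sparse* if, whatever answers it receives, each $x\in\mathcal X$ lies in at most $K$ tests answered $+1$.

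**LEMMA 5.1.** *Let $0<\beta\le1/2$. There is a procedure that uses*
$$O\left(\left[\frac{\sqrt K\log(1/\beta)}\beta+\frac1{\beta^4}\right]\log\frac J\beta\right)$$
*samples from $\mu$ and has the following guarantee. Against any $K$-sparse strategy submitting at most $J$ tests, all its answers are $\beta$-correct with probability at least $0.95$.*

PROOF. We may fix the strategy's coins. Put
$$\alpha=\beta/4,\quad B=\lceil200/\alpha^2\rceil,\quad\delta=\alpha/1000,\quad\Gamma=\ln(2J/\delta),\quad\kappa=\log_2(2/\delta).$$
Draw a *main sample* of size $n=\lceil8\kappa\Gamma\sqrt{2K+B}/\alpha\rceil$, with empirical distribution $\hat\mu$. Draw an independent *audit sample* of size $O(B\alpha^{-2}\log(J/\delta))$, with empirical distribution $\hat\mu'$.

Maintain a function $g:\mathcal X\to\mathbb R$, initially zero, and weights $w=\min\{2,\max\{0,g\}\}$. Answer a test as follows.

1. Compute $y=(\Gamma/\alpha)\,\sigma(\hat\mu(w\mathbf 1_q)-a)$. Draw a provisional answer $p$, equal to $+1$ with probability $e^y/(1+e^y)$ and $-1$ otherwise.
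2. If $p\sigma(\hat\mu'(q)-a)\ge-3\alpha$, answer $p$.
3. Otherwise record an *objection*, answer $-p$, and replace $g$ by $g-\alpha p\sigma\mathbf 1_q$.

After $B$ objections, the procedure gives up.

*Correctness before giving up.* Fix the main sample and the procedure's coins. The run is then determined by the times of the objections, so at most $(J+1)^{B+1}$ sets $q$ can arise. By Hoeffding's inequality, the audit sample estimates all of them within $\alpha$, except with probability $\delta/2$. Also, each test has $py<-\Gamma$ with probability at most $e^{-\Gamma}$.

Thus there is an event $E$, of probability at least $1-\delta$, on which every test satisfies
$$|\hat\mu'(q)-\mu(q)|\le\alpha,\qquad p\sigma(\hat\mu(w\mathbf 1_q)-a)\ge-\alpha.$$
On $E$, every answer given is $4\alpha$-correct, and every objection satisfies
$$p\sigma\big(\hat\mu(w\mathbf 1_q)-\mu(q)\big)>\alpha.\tag{7}$$

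*Stability.* Now fix the audit sample instead. The tests and $g$ are functions of the sequence of provisional answers. Let $P$ and $P'$ be the laws of this sequence for two main samples that differ in one entry, $x$ versus $x'$.

After a common history, the value of $y$ changes by some $e_0$ with $|e_0|\le u:=2\Gamma/(\alpha n)$. Moreover, $e_0=0$ unless $q$ contains $x$ or $x'$. In any run, at most $2K+B$ such tests have $p=+1$. Our choice of $n$ gives $\kappa u\sqrt{2K+B}\le1/4$.

Let $\rho$ be the conditional probability of $p=+1$ under $P$, and put $Z=1-\rho+\rho e^{e_0}$. The one-step likelihood ratio $L$ of $P$ to $P'$ is $Ze^{-e_0}$ if $p=+1$, and $Z$ otherwise. With $z=\kappa(e^{e_0}-1)$,
$$\begin{aligned}\mathbb E_P\big[L^\kappa e^{-5\kappa^2e_0^2\mathbf 1[p=1]}\big]&=Z^\kappa\big(1-\rho+\rho e^{-\kappa e_0-5\kappa^2e_0^2}\big)\\&\le\exp\big(\rho\,[z-1+e^{-\kappa e_0-5\kappa^2e_0^2}]\big)\le1.\end{aligned}$$
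The last step uses $|z|\le2\kappa|e_0|\le1/2$ and $\ln(1-z)\ge-z-z^2\ge-\kappa e_0-5\kappa^2e_0^2$.

Iterating over the tests gives $\mathbb E_P(P/P')^\kappa\le e^{5/16}<2$. By Markov's inequality, $P/P'>2$ has $P$-probability at most $\delta$. So every nonnegative function $F$ of the sequence satisfies
$$\mathbb E_PF\le2\,\mathbb E_{P'}F+\delta\max F.\tag{8}$$

*Few objections.* Let $\psi(t)=\int_0^t\min\{2,\max\{0,\tau\}\}\,d\tau$, and define
$$\Phi=\mu(g)-\hat\mu(\psi\circ g).$$
Initially $\Phi=0$. Since $\psi'$ is 1-Lipschitz, (7) shows that on $E$ each objection raises $\Phi$ by at least $\alpha^2/2$. On every run, $|g|\le\alpha B$, $0\le\psi\circ g\le2\alpha B$ and $\Phi\ge-3\alpha B$.

Let $x_i$ be an entry of the main sample, and let $g$ have its final value. Apply (8) to $F=\psi(g(x_i))$. Take $P'$ for the actual sample, and $P$ for the sample with $x_i$ replaced by an independent draw. Averaging over the samples and over $i$ gives
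$$\mathbb E\,\mu(\psi\circ g)\le2\,\mathbb E\,\hat\mu(\psi\circ g)+2\delta\alpha B.$$
Since $t-\psi(t)/2\le1$ for all $t$, we get $\mathbb E\Phi\le1+\delta\alpha B$. Therefore
$$\Pr[E\text{ holds and the procedure gives up}]\cdot\frac{B\alpha^2}2\le1+4\delta\alpha B.$$
This probability is at most $0.018$. Adding $\Pr[E^c]\le\delta$ proves the lemma. □

### 5.2 Estimating Frequencies

First draw $\lceil8\theta^{-1}\ln(100\Delta/\theta)\rceil$ transactions. Let $\mathcal I_0$ be the set of items with frequency at least $\theta/2$ among them, so that $|\mathcal I_0|\le2\Delta/\theta$. The database has at most $\Delta/\theta$ items of frequency at least $\theta$. By the Chernoff bound, $\mathcal I_0$ contains them all with probability at least $0.99$. We answer no to any query involving an item outside $\mathcal I_0$.

Let $\mathcal X$ be the family of subsets of $\mathcal I_0$ of size at most $\Delta$. Then $|\mathcal X|\le(2e/\theta)^\Delta$. Let $\mu$ be the law of a random transaction intersected with $\mathcal I_0$. Set
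$$\eta=\frac\epsilon{100},\quad R=\Big\lceil2\log_2\frac1{\eta\theta}\Big\rceil,\quad\beta=\frac{\eta\theta}{5R},\quad d=\ln\frac{|\mathcal X|}\beta,\quad K_0=\Big\lceil\frac{2d}{\eta^2}\Big\rceil.$$
These choices give $2^{-R}\le\beta$.

Each $x\in\mathcal X$ has a *stage*, initially $0$, and a weight $\nu(x)$, initially $\beta/|\mathcal X|$. After $K_0$ updates within a stage, $x$ moves to the next stage and its weight is reset to the initial value.

To estimate $f_W$, let $q_r$ be the set of $x\supseteq W$ currently in stage $r$. For each $r<R$ and $\sigma=\pm1$, submit the test
$$\big(q_r,\ (1+3\sigma\eta)\nu(q_r)+2\sigma\beta,\ \sigma\big).$$
If a test is answered $+1$, update every $x\in q_r$ by multiplying its weight by $e^{\sigma\eta}$, and start the tests again. When all $2R$ tests are answered $-1$, return $\hat f_W=\sum_{r<R}\nu(q_r)$.

Elements in stage $R$ are never tested. So this strategy is $RK_0$-sparse, whatever answers it receives.

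**LEMMA 5.2.** *As long as the answers are $\beta$-correct, at most $4Rd/(\eta\beta)$ tests are answered $+1$, and every estimate satisfies*
$$|f_W-\hat f_W|\le3\eta\hat f_W+\eta\theta.$$

PROOF. Let $\mathcal X_r$ be the set of elements that enter stage $r$ during the run, and let $p_r=\mu(\mathcal X_r)$. Let $\nu_r(x)$ be the weight of $x$ in stage $r$. We regard it as equal to the initial weight before $x$ enters the stage, and as frozen after its last update there. The potential
$$\Psi_r=\sum_{x\in\mathcal X_r}\left(\mu(x)\ln\frac{\mu(x)}{\nu_r(x)}-\mu(x)+\nu_r(x)\right)$$
is nonnegative and starts at no more than $p_rd+\beta$.

Consider an update on $q=q_r$.

- If $\sigma=+1$, then $\mu(q)\ge(1+3\eta)\nu(q)+\beta$, and $\Psi_r$ falls by at least $\eta[\mu(q)-(1+\eta)\nu(q)]$.
- If $\sigma=-1$, then $\mu(q)\le(1-3\eta)\nu(q)-\beta$, and $\Psi_r$ falls by at least $\eta[(1-\eta)\nu(q)-\mu(q)]$.

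In both cases the fall is at least $\eta^2\mu(q)+\eta\beta/2$. The second term gives the bound on the number of positive answers.

Each element of $\mathcal X_{r+1}$ was updated $K_0$ times in stage $r$. The first term therefore gives $\eta^2K_0p_{r+1}\le p_rd+\beta$. Hence $p_{r+1}\le(p_r+\beta)/2$, and $p_R\le2^{-R}+\beta\le2\beta$.

When an estimate is returned, $|\mu(q_r)-\nu(q_r)|\le3\eta\nu(q_r)+3\beta$ for every $r<R$. Summing over $r$ and adding $p_R$ bounds the error by $3\eta\hat f_W+5R\beta$. □

### 5.3 Proof of Theorem 3.2

Each query needs at most two estimates. Answer the tests by Lemma 5.1, using fresh samples, with
$$K=RK_0,\qquad J=2R\big(2Q+\lceil4Rd/(\eta\beta)\rceil\big).$$
Give up if more than $J$ tests are needed. By Lemma 5.2, this does not happen while the answers are $\beta$-correct. So with probability at least $0.94$, the set $\mathcal I_0$ contains all frequent items and all estimates satisfy Lemma 5.2.

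Answer yes to an itemset $W$ exactly when $\hat f_W\ge(1-\epsilon/2)\theta$. If the answer is no, Lemma 5.2 gives $f_W<\theta$. If it is yes, then $|f_W-\hat f_W|\le5\eta\hat f_W$, and so $f_W\ge(1-\epsilon)\theta$.

Answer yes to a rule $W\Rightarrow I$ exactly when both $W$ and $W\cup I$ are accepted and $\hat f_{W\cup I}/\hat f_W\ge(1-\epsilon/2)\gamma$. When both are accepted, each of the true and estimated confidences is at least $1-10\eta$ times the other. These answers are therefore correct too.

Finally, $K=O(\Delta\lambda^2/\epsilon^2)$, $\beta=\Theta(\epsilon\theta/\lambda)$ and $\log(J/\beta)=O(\log\frac{Q\Delta}{\epsilon\theta})$. Substituting in Lemma 5.1 gives the stated sample size, which also covers the preliminary sample. □

## 6. DISCUSSION

Fix $\epsilon\le\epsilon_0$ and $\theta\le1/2$, and let $\Delta$ grow. Then $\Delta^3$ queries chosen in advance need only $O(\log\Delta)$ transactions. The same number of adaptive queries needs $\Theta(\sqrt\Delta\log\Delta)$. From $2^{\sqrt\Delta}$ queries onward, $\Theta(\Delta)$ transactions are needed, although the user may inspect only a vanishing fraction of the itemsets.

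More generally, in the range of Theorem 3.1, the bound (1) is optimal up to a constant once $Q\ge2^{\sqrt\Delta}$ and $\Delta\ge\log(1/\theta)$.

These results are asymptotic. Their constants give no useful guidance at $\Delta=20$, the retail example of [4]. The lower bound uses a user who knows the database, and it does not address users restricted to knowing only the answers. The algorithm stores a weight for every element of $\mathcal X$, so its running time is exponential in $\Delta$.

## 7. CONCLUSION

We determined how much of the sample in $\epsilon$-close mining can be saved by answering queries instead of listing a solution. For $\epsilon\le\epsilon_0$, $\theta\le1/2$, $Q\ge\Delta^3$ and $\Delta\ge(\epsilon\theta)^{-7}$, the optimal sample size is $\min\{\Delta,\sqrt\Delta\log Q\}/(\epsilon^2\theta)$, within a factor $O(\log^3\frac1{\epsilon\theta})$. It remains open to remove this factor and to determine the optimal size for shorter transactions.
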